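# When Can a Fully Connected Network Beat the Optimal Linear Baseline? A Three-Halves Law for Correlated Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Closed-form linear models can outperform neural networks even on nonlinear scientific problems. We determine how much data is needed to do better, for learners that commute with rotations of the input. These include fully connected networks of any size trained by stochastic gradient descent from a Gaussian initialization. The known quadratic lower bounds for such learners use isotropic inputs, whereas random fields are correlated and partly reveal their own coordinate system. For an arbitrary Gaussian prior and Sobolev target, we bound every such learner by an encoder-decoder that sees the energy of each unresolved band of the covariance spectrum and a limited number of linear features. For evenly spread spectra we prove a converse up to logarithmic factors: $J$ samples with $n$ inputs and $m$ outputs provide $mJ^2/n^2$ features. For local Lipschitz processes observed by many sensors, the linear baseline therefore cannot be substantially beaten before $J$ reaches order $n^{3/2}/\sqrt m$. A polylogarithmic factor more data suffices to learn the whole process.

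## 1 Introduction

Scientific machine learning replaces expensive simulations by maps fitted to input-output pairs. Whether a neural surrogate is worthwhile depends on how it compares with the best simple alternative. DeLise et al. [1] propose the Bayes-optimal linear encoder-decoder as that alternative and give it in closed form. On the shallow water equations, they find that it outperforms a deep fully connected network, although the dynamics are nonlinear.

Universal approximation guarantees that a better network exists. It does not say whether training can find one from the available data. We study this question for all depths, widths and training schedules at once, using one property they share: gradient descent on a fully connected network does not know the coordinate system of its input.

When the input is white noise, only the labels can reveal the coordinates. Scientific inputs are correlated, and this changes the answer. For an evenly spread spectrum, $J$ inputs locate each covariance eigenvector among roughly $w=n^2/J$ neighbors. About $nw$ rotation parameters remain unknown, and the labels supply $Jm$ numbers with which to find them. The two counts agree at $J=n^{3/2}/\sqrt m$. We prove that this is the correct threshold.

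**Contributions.** Our results are as follows.

- For every Gaussian prior and Sobolev target, we bound the risk of every rotation-equivariant learner below by that of an explicit *band encoder-decoder* (Theorem 1).
- For regular spectra and Lipschitz targets, we show that this bound is attained, target by target, up to polylogarithmic factors in the sample size (Theorem 2).
- For local forward processes, we identify the sample size at which the linear baseline can first be beaten (Theorem 3).
  - Below $c\,n^{3/2}/\sqrt m$ samples, no equivariant learner improves substantially on it.
  - A polylogarithmic factor above this size, an equivariant learner achieves nearly zero error.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 proves the general bounds, Section 5 applies them to local processes, and Section 6 discusses limitations.

## 2 Background

We consider the forward model

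$$Y=F(X)+\mathcal E,\qquad X\sim\mathcal N(0,\Gamma),\quad \mathcal E\sim\mathcal N(0,I_m), \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is nonlinear and the noise is independent of $X$. The optimal linear mappings of [1] use only first and second moments. Minimax theory for operator learning, surveyed in [2], concerns the worst operator in a class. Our bounds hold for each fixed operator.

Ng [3] introduced the idea that an equivariant algorithm that learns one problem must learn all of its rotations. The closest result to ours is due to Li, Zhang and Arora [4]. They exhibit a quadratic threshold function for which such algorithms need $\Omega(n^2)$ samples under the standard Gaussian law. Wang and Wu [5] obtain a related quadratic separation. Abbe and Boix-Adserà [6] bound noisy gradient descent for general targets, and Latourelle-Vigeant and Misiakiewicz [7] analyze multi-index models. These results use input laws that are invariant under the relevant group. Theorem 2 shows that invariance matters: under a regular correlated prior, the quadratic barrier disappears for every Lipschitz target.

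Several of our tools are borrowed. The gradient covariance matrix comes from active subspace methods [8], and sequential coupling from Marton and Talagrand [9, 10]. The spreading of sample eigenvectors is familiar in random matrix theory [11], and we control it by a relative perturbation argument in the style of Jirak and Wahl [12]. Using triangular factors to eliminate an unknown covariance goes back to James and Stein [13].

## 3 Methods

We take $\Gamma$ to be invertible and write $L=\Gamma^{1/2}$, $X=LZ$ and $f(z)=F(Lz)$. For singular $\Gamma$, Theorem 1 applies on its range. The Euclidean norm is $|\cdot|$. For functions, $\|g\|^2=\mathbb E|g(Z)|^2$, and for matrices $\|\cdot\|$ is the operator norm. The letter $C$ denotes absolute constants.

### 3.1 Band Encoder-Decoder Architectures

Fix an orthonormal eigenbasis of $\Gamma$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$.

**Definition 1 (Bands).** A partition of the eigenbasis splits $\mathbb R^n$ into orthogonal subspaces $S_b$, called *bands*. Band $b$ has projector $P_b$, size $w_b=\dim S_b$ and width $\eta_b$, where $1+\eta_b$ is the ratio of its largest to its smallest eigenvalue.

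**Definition 2 (Band Encoder-Decoder).** A subspace $V=\bigoplus_b V_b$ with $V_b\subseteq S_b$ is *adapted*. Its encoder records the linear features $P_VZ$ and the band energies $|P_bZ|^2$. The optimal decoder returns

$$\Pi_Vf=\mathbb E\big[f(Z)\mid P_VZ,\ (|P_bZ|^2)_b\big].$$

Equivalently, $\Pi_Vf$ is the average of $f\circ W$ over the group $\mathcal G_V=\prod_b O(S_b\ominus V_b)$. Hence $\Pi_V$ is an orthogonal projection that preserves Hermite degree and does not increase Lipschitz constants.

### 3.2 Bayes Risk of Equivariant Learners

A learner maps $J$ independent samples $(x_j,y_j)$, and possibly independent randomness, to a function $\widehat F$. Its risk above the noise floor is

$$\mathcal R=\mathbb E|\widehat F(X)-F(X)|^2,$$

where the expectation includes the training data.

**Definition 3 (Equivariant Learner).** For orthogonal $U$, let $\widehat F^U$ be the output on the data $(Ux_j,y_j)$. The learner is *equivariant* if, for every dataset and every $U$, the random function $\widehat F^U\circ U$ has the same law as $\widehat F$.

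A network is equivariant if its input enters through a dense layer with i.i.d. centered Gaussian weights, trained by stochastic gradient descent with or without momentum and weight decay [4, 6]. So is *any* method applied to empirical principal component scores with random signs.

The affine baseline of [1] with bottleneck $m$ is $x\mapsto\mathbb EY+\operatorname{Cov}(Y,X)\Gamma^{-1}x$. Its risk is

$$\mathcal R_{\rm lin}=\|N\|^2,$$

where $N$ is the part of $f$ of Hermite degree at least two.

### 3.3 Notation and Preliminaries

Assume that $f$ lies in the Gaussian Sobolev space, and set

$$H=\mathbb E[Df(Z)^\top Df(Z)],\qquad h=\operatorname{tr}H,\qquad \mathcal I=I(X;Y).$$

The Gaussian Poincaré inequality gives $\|f-\mathbb Ef\|^2\le h$. In model (1), the Gaussian channel bound then gives $\mathcal I\le h/2$. We also use the following standard results.

- **(P1)** If $\varphi_1,\dots,\varphi_p$ are $\ell$-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\max_a|\varphi_a-\mathbb E\varphi_a|^2\le C\ell^2(1+\log p)$.
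- **(P2)** If $\sigma$ is uniform on the unit sphere of $\mathbb R^d$, $d\ge2$, then $W_2^2(\nu,\sigma)\le\frac4d\mathrm{KL}(\nu\|\sigma)$ for every probability measure $\nu$ [14, 15].
- **(P3)** The sample covariance of $J$ draws from $\mathcal N(0,\Sigma)$ satisfies $\mathbb E\|\widehat\Sigma-\Sigma\|\le C(\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/J}+\operatorname{tr}\Sigma/J)$ [16]. Sample covariances are uncentered throughout.
- **(P4)** Taking the lower triangular part of an $n\times n$ matrix increases its operator norm by a factor at most $C\log n$ [17].
- **(P5)** Let $\varphi,\psi$ be functions of two jointly Gaussian vectors with largest canonical correlation $\rho$. If both contain only Hermite degrees at least $d$, then $|\mathbb E\varphi\psi|\le\rho^d\|\varphi\|\|\psi\|$, by Mehler's formula.

**Lemma 1 (Gaussian Perturbation).** *Let $Z,Z'$ be jointly Gaussian and each standard, with $\Theta=\mathbb E[Z'Z^\top]$. Then*

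$$\mathbb E|f(Z)-f(Z')|^2\le2\sqrt h\,\|(I-\Theta)H^{1/2}\|_{\rm F}.$$

*Proof.* By density we may take $f$ polynomial. Let $(Z,Z_t)$ be a standard Gaussian pair with cross-covariance $I+t(\Theta-I)$, and put $k(t)=\mathbb E\langle f(Z),f(Z_t)\rangle$. Gaussian integration by parts (Price's theorem) gives

$$k'(t)=\mathbb E\big\langle Df(Z_t)^\top,(\Theta-I)Df(Z)^\top\big\rangle_{\rm F}.$$

By Cauchy–Schwarz, $|k'(t)|\le\sqrt h\,\|(I-\Theta)H^{1/2}\|_{\rm F}$. The quantity to be bounded is $2(k(0)-k(1))$. ∎

## 4 Theoretical Results

### 4.1 Arbitrary Gaussian Priors

**General Problem Formulation.** Within a band of size $w_b$, the sample covariance has relative error about $\sqrt{w_b/J}$. A band much narrower than this is unresolved by the inputs. The following theorem quantifies what the labels can add.

**Theorem 1 (Lower Bound for Every Prior).** *Let $0<\delta<1$, and take any bands satisfying*

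$$\eta_b\le\delta\qquad\text{and}\qquad J\eta_b^2\le\delta w_b. \tag{2}$$

*There is an adapted subspace $V$ with*

$$\sum_b(w_b-1)\dim V_b\le J\mathcal I/\delta \tag{3}$$

*such that every equivariant learner trained on $J$ samples satisfies*

$$\mathcal R\ge\|f-\Pi_Vf\|^2-15\,\delta^{1/6}h.$$

We note three points before giving the proof.

- A linear feature in band $b$ costs $w_b-1$, the dimension of the sphere on which it is hidden. Only the labels contribute to the budget in (3).
- The constants do not depend on the dimension or on the condition number of $\Gamma$.
- The labels enter only through $\mathcal I$. The theorem thus holds for any label distribution, and covers inverse problems whose observations are Gaussian.

*Proof.* **Step 1: Choice of $V$.** Choose an orthonormal basis $e_1,\dots,e_n$ whose vectors lie in the bands and diagonalize each $P_bHP_b$. Let $h_i=e_i^\top He_i$, and let $w(i)$ be the size of the band containing $e_i$. Order the basis so that $p_i=h_i/w(i)$ is nonincreasing. Let $k$ be the largest index with $\sum_{i\le k}w(i)\le J\mathcal I/\delta$.

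Start with the span of $e_1,\dots,e_k$. In each band that lacks exactly one direction, add that direction, and call the result $V$. Such a band contributes $w_b(w_b-1)$ both to $\sum_{i\le k}w(i)$ and to (3), so (3) holds.

Let $\mathcal G=\prod_bSO(S_b)$. Since $SO(d)$ is transitive on spheres for $d\ge2$, the average of $f\circ W$ over the subgroup of $\mathcal G$ fixing $e_1,\dots,e_k$ is $\Pi_Vf$.

**Step 2: Hiding the basis.** The test input is not $\mathcal G$-invariant, so we split off an invariant part. On each band, let $\Gamma'$ be the scalar matrix equal to $1-\sqrt\delta$ times the smallest eigenvalue of that band. Write

$$X=\Gamma'^{1/2}Z'+\xi,$$

with $Z'$ standard Gaussian and $\xi\sim\mathcal N(0,\Gamma-\Gamma')$ independent. The cross-covariance of $Z'$ and $Z$ is within $2\sqrt\delta$ of $I$ in operator norm. By Lemma 1,

$$\mathbb E|f(Z)-f(Z')|^2\le4\sqrt\delta\,h. \tag{4}$$

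Draw $U$ from Haar measure on $\mathcal G$, independently of everything else. Put $u_i=Ue_i$ and

$$M_0=(Ux_1,\dots,Ux_J,U\xi),\qquad M=(M_0,y_1,\dots,y_J).$$

The vector $\zeta=UZ'$ is standard Gaussian and independent of $(U,M)$, and $UX=\Gamma'^{1/2}\zeta+U\xi$. By equivariance we may replace $\widehat F(X)$ by $\widehat F^U(UX)$. This prediction depends only on $M$, $\zeta$ and the learner's randomness, while $f(Z')=f(U^\top\zeta)$. Revealing $u_{\le k}=(u_1,\dots,u_k)$ can only lower the optimal risk, so

$$\mathbb E|\widehat F(X)-f(Z')|^2\ge\mathcal R_0:=\mathbb E\big\|f\circ U^\top-\mathbb E[f\circ U^\top\mid M,u_{\le k}]\big\|^2. \tag{5}$$

**Step 3: Information about the first columns.** We claim that, for every $\ell$,

$$I(u_{\le\ell};M)\le J\mathcal I+2\delta\sum_{i\le\ell}w(i). \tag{6}$$

By the chain rule, the labels contribute at most $I(U,M_0;y_1,\dots,y_J)=J\mathcal I$. It remains to bound $I(u_{\le\ell};M_0)$.

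Let $\tilde u_{\le\ell}$ be an independent copy of $u_{\le\ell}$, and let $\ell_b$ of these columns lie in band $b$. A product of at most $\ell_b$ plane rotations in each band gives $W\in\mathcal G$ with $Wu_i=\tilde u_i$ for $i\le\ell$. Its blocks satisfy $\operatorname{rank}(W_b-I)\le2\ell_b$. Multiplication by $W$ maps the law of $U$ given $u_{\le\ell}$ to its law given $\tilde u_{\le\ell}$. By convexity of relative entropy, $I(u_{\le\ell};M_0)$ is at most the expected divergence between the Gaussian laws of $M_0$ under $U$ and under $WU$.

For one training input, the two covariances on band $b$ differ by a matrix of rank at most $4\ell_b$. Their generalized eigenvalues $\mu$ lie in $[(1+\eta_b)^{-1},1+\eta_b]$, where $\mu-1-\log\mu\le\eta_b^2/2$. The divergence is therefore at most $\ell_b\eta_b^2$. The covariance of $\xi$ has width at most $\eta_b/\sqrt\delta\le\sqrt\delta$ on the band, so it contributes at most $\ell_b\delta$. Summing and using (2) proves (6).

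Put $\kappa_i=I(u_i;M\mid u_{<i})$ for $i>k$, and $\kappa_i=0$ for $i\le k$. By (6) and the choice of $k$, we have $\sum_{i\le\ell}\kappa_i\le3\delta\sum_{i\le\ell}w(i)$ for all $\ell$. Summation by parts against the nonincreasing sequence $p_i$ gives

$$\sum_ip_i\kappa_i\le3\delta h. \tag{7}$$

**Step 4: Coupling with an uninformed rotation.** Given $M$, generate $U$ together with a second rotation $U'\in\mathcal G$, one column at a time. For $i\le k$, set $u_i'=u_i$. For $i>k$, draw $(u_i,u_i')$ from an optimal quadratic coupling of two laws:

- the law of $u_i$ given $(M,u_{<i})$;
- the Haar conditional law of column $i$, given that the earlier columns are $u'_{<i}$.

The pair $(U,M)$ keeps its law. Given $(M,u_{\le k})$, the matrix $U'$ is Haar distributed subject to its first $k$ columns.

Fix a band of size $w$ and renumber its columns $j=1,\dots,w$ in order. Set

$$d_j=w-j+1,\qquad a_j=\mathbb E|u_j-u_j'|^2,\qquad s_j=a_1+\dots+a_j.$$

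The Haar conditional laws given $u_{<j}$ and given $u'_{<j}$ are at squared Wasserstein distance at most

$$\frac1{d_j}\sum_{t<j}|u_t-u'_t|^2. \tag{8}$$

Indeed, for $d_j\ge2$ they are uniform on the spheres of two orthogonal complements. Matching principal vectors costs $d_j^{-1}\sum2(1-\cos\theta)$, summed over the principal angles. The two spans have the same nonzero principal angles as their complements. Since a trace is at most the sum of the singular values, $\sum2(1-\cos\theta)\le\sum_{t<j}|u_t-u_t'|^2$.

For $d_j=1$, both laws are point masses. The nonzero singular values of $W-I$ occur in pairs when $W\in SO(w)$. One column therefore carries at most half of $\|W-I\|_{\rm F}^2$, which gives (8) again.

Combining (8) with (P2) and the triangle inequality yields $a_j\le(8\kappa_j+2s_{j-1})/d_j$. Equivalently,

$$d_j(d_j+1)s_j\le d_{j-1}(d_{j-1}+1)s_{j-1}+8(d_j+1)\kappa_j.$$

Let $\gamma=\delta^{1/3}$. Telescoping shows that whenever $d_j\ge\gamma w$,

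$$s_j\le\frac8{\gamma^2w}\sum_{t\le j}\kappa_t.$$

The weights $h_j$ are nonincreasing within the band. By summation by parts, these columns contribute at most $8\gamma^{-2}\sum_jp_j\kappa_j$ to $\sum_jh_ja_j$. Fewer than $\gamma w$ columns remain. They have the smallest weights and satisfy $a_j\le4$, so they contribute at most $4\gamma\sum_jh_j$.

We now sum over bands. Since $U-U'$ is block diagonal, (7) gives

$$\mathbb E\|(U-U')H^{1/2}\|_{\rm F}^2=\sum_ih_i\,\mathbb E|u_i-u_i'|^2\le28\,\delta^{1/3}h. \tag{9}$$

**Step 5: Conclusion.** By Steps 1 and 4,

$$\mathbb E[f\circ U'^\top\mid M,u_{\le k}]=(\Pi_Vf)\circ U^\top,$$

and this function is determined by $u_{\le k}$. Hence

$$\mathcal R_0=\|f-\Pi_Vf\|^2-\mathbb E\big\|\mathbb E[f\circ U^\top-f\circ U'^\top\mid M,u_{\le k}]\big\|^2.$$

By Jensen's inequality, Lemma 1 with $\Theta=U'^\top U$, and (9), the last term is at most $11\delta^{1/6}h$. Finally, (4) and (5) give $\sqrt{\mathcal R}\ge\sqrt{\mathcal R_0}-2\delta^{1/4}\sqrt h$. Since $\mathcal R_0\le h$, this implies $\mathcal R\ge\mathcal R_0-4\delta^{1/4}h$, and the theorem follows. ∎

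### 4.2 Priors with a Regular Spectrum

**General Problem Formulation.** When the eigenvalues are evenly spread, all bands can be given about the same size, and Theorem 1 has a converse.

**Definition 4 (Regular Spectrum).** For $K\ge2$, the covariance $\Gamma$ is *$K$-regular* if its eigenvalues lie in $[1/K,1]$ and

$$\frac{|i-j|}{Kn}\le|\lambda_i-\lambda_j|\le\frac{K|i-j|}n\qquad\text{whenever }|i-j|\ge K\sqrt n.$$

Define the benchmark

$$\mathcal R_{\rm band}(w,k)=\max_{\text{bands}}\ \min_{\dim V\le k}\|f-\Pi_Vf\|^2.$$

The maximum runs over partitions into consecutive bands with sizes in $[w,3w]$, and the minimum over adapted subspaces.

**Theorem 2 (Two-Sided Characterization).** *There is an absolute constant $C_0$ with the following property. Let $\Gamma$ be $K$-regular, let $f$ be $K$-Lipschitz, and let $n\ge3$ and $0<\varepsilon<1$. Put $\Lambda=(K\log n/\varepsilon)^{C_0}$, and take integers $\Lambda\sqrt n\le w\le n$ and $1\le k\le n$.*

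*(a) If $w\le n/\Lambda$ and $J\le\Lambda^{-1}\min\{n^2/w,\ kw/m\}$, then every equivariant learner has*

$$\mathcal R\ge\mathcal R_{\rm band}(w,k)-\varepsilon m.$$

*(b) If $J\ge\Lambda\max\{n^2/w,\ kw/m\}$, then some equivariant learner has*

$$\mathcal R\le\mathcal R_{\rm band}(w,k)+\varepsilon m.$$

The error $\varepsilon m$ is $\varepsilon$ per output coordinate. Balancing the two terms shows that, up to powers of $\Lambda$, a sample of size $J$ corresponds to

$$w=n^2/J,\qquad k=mJ^2/n^2.$$

The number of learnable features thus grows quadratically with the sample size. The learners in both parts may be designed with knowledge of $F$ and $\Gamma$.

Part (b) requires two lemmas. We use coordinates in which $\Gamma$ is diagonal. Let $\widehat\Gamma$ be the sample covariance of $J$ inputs. Let the rows of $O$ be its eigenvectors, with independent random signs, ordered by decreasing eigenvalues $\hat\lambda_a$.

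**Lemma 2 (Localization of Sample Eigenvectors).** *If $\Gamma$ is $K$-regular and $3K\sqrt n\le t\le n$, then for every $i$,*

$$\mathbb E\sum_{a:\,|a-i|>t}O_{ai}^2\le CKn\sqrt{\frac{\log n}{Jt}}.$$

*Proof.* Put $\eta=t/(3Kn)\ge n^{-1/2}$ and $z=\lambda_i+\mathrm i\eta$. Let

$$D=|\Gamma-z|^{-1},\qquad E=D^{1/2}(\widehat\Gamma-\Gamma)D^{1/2},\qquad\beta=\|E\|.$$

We show that the sum is at most $4\beta$, for which we may assume $\beta\le1/2$.

The matrix $\Omega=D(\Gamma-z)$ is unitary, and $(\widehat\Gamma-z)^{-1}=D^{1/2}(\Omega+E)^{-1}D^{1/2}$. Also $\|(\Omega+E)^{-1}-\Omega^{-1}\|\le2\beta$. Taking the imaginary part of the $(i,i)$ entry gives

$$\sum_aO_{ai}^2\frac{\eta^2}{(\hat\lambda_a-\lambda_i)^2+\eta^2}\ge1-2\beta.$$

The indices with $|\hat\lambda_a-\lambda_i|>\eta$ therefore carry mass at most $4\beta$.

Next, $\Gamma-\beta D^{-1}\preceq\widehat\Gamma\preceq\Gamma+\beta D^{-1}$, and the functions $\lambda\mapsto\lambda\pm\beta|\lambda-z|$ are increasing. Monotonicity of eigenvalues gives $|\hat\lambda_a-\lambda_a|\le\frac12(|\lambda_a-\lambda_i|+\eta)$. Thus $|\hat\lambda_a-\lambda_i|\le\eta$ implies $|\lambda_a-\lambda_i|\le3\eta$, and then $|a-i|\le t$ by regularity. This proves the bound $4\beta$.

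Finally, $\|D\|=1/\eta$, and regularity gives $\operatorname{tr}D\le CKn\log n$. Apply (P3) to the covariance $D\Gamma\preceq D$, and use that the sum is at most one. ∎

A second difficulty is that an input whitened with an estimated covariance is not standard Gaussian, so Lemma 1 does not apply to it. Triangular whitening resolves this.

**Lemma 3 (Triangular Whitening).** *Let $J\ge4n\ge12$. Let $B$ be the lower Cholesky factor of the sample covariance of $J$ standard Gaussian vectors, and let $\zeta$ be an independent standard Gaussian vector. There are a deterministic diagonal matrix $D_0$ with $\|D_0\|\le1$ and a standard Gaussian vector $\zeta'$, jointly Gaussian with $\zeta$, such that*

$$\mathbb E|D_0B^{-1}\zeta-\zeta'|^2\le Cn/J,\qquad\|I-\mathbb E[\zeta'\zeta^\top]\|\le Cn/J.$$

*Proof.* By Bartlett's decomposition [18], the entries of $B$ are independent, with $B_{ij}\sim\mathcal N(0,1/J)$ for $j<i$ and $JB_{ii}^2\sim\chi^2_{J-i+1}$. Let $v=B^{-1}\zeta$ and $\tau_i=|v_{<i}|/\sqrt J$. Row $i$ of the equation $Bv=\zeta$ reads

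$$B_{ii}v_i=\zeta_i+\tau_ig_i,$$

where $g_i$ is standard normal conditionally on $\zeta$, the diagonal of $B$ and the earlier rows. (For $i=1$, take an auxiliary normal variable.) Hence $g$ is a standard Gaussian vector independent of $\zeta$.

By Hotelling's formula [18], $\tau_i^2$ is distributed as a ratio $\chi^2_{i-1}/\chi^2_{J-i+2}$ of independent variables. Put $\bar\tau_i=\mathbb E\tau_i$ and $b_i=\sqrt{(J-i+1)/J}$. The moments of chi variables give

$$\bar\tau_i^2\le Cn/J,\qquad\operatorname{Var}\tau_i\le C/J,\qquad\mathbb E(b_i/B_{ii}-1)^2\le C/J.$$

Define $\rho_i=(1+\bar\tau_i^2)^{-1/2}$, $(D_0)_{ii}=\rho_ib_i$ and $\zeta_i'=\rho_i(\zeta_i+\bar\tau_ig_i)$. The error in coordinate $i$ is

$$\rho_i\big[(b_i/B_{ii}-1)(\zeta_i+\tau_ig_i)+(\tau_i-\bar\tau_i)g_i\big].$$

It has mean square at most $C/J$, because $B_{ii},\tau_i,\zeta_i,g_i$ are independent. The cross-covariance is $\operatorname{diag}(\rho_i)$. ∎

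*Proof of Theorem 2.* Throughout, $h\le K^2m$ and $\mathcal I\le K^2m/2$.

**(a)** Take $\delta=(\varepsilon/(15K^2))^6$. For any partition in the definition of $\mathcal R_{\rm band}$, regularity gives $\eta_b\le3K^2w/n$. Hence $\eta_b\le3K^2/\Lambda$ and $J\eta_b^2\le9K^4w/\Lambda$, so (2) holds for large $C_0$. By (3), $\dim V\le K^2k/(\delta\Lambda)\le k$. Theorem 1 gives the claim.

**(b)** Split the data into three equal batches and write $J$ for the batch size. Call a quantity *negligible* if it is at most $C(K\log n)^C\Lambda^{-c}$, for absolute constants $C,c>0$ independent of $C_0$.

**Step 1: Locating the bands.** Compute $\widehat\Gamma$ and $O$ from the first batch, and put $t=w/\sqrt\Lambda$. Cut the index set at those positions in $[w,n-w]$ that lie in one residue class modulo $w$. The resulting bands have sizes in $[w,3w]$. By averaging, some class has the property that the indices within distance $t$ of a cut carry total weight $\sum H_{ii}\le4th/w$. Fix that class.

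The diagonal blocks $O_{bb}$ are almost surely invertible. Let $Q$ be the block diagonal matrix of their orthogonal polar factors. For $i$ in band $b$, the $i$th column of $O-Q$ has squared length

$$2-2\big((O_{bb}^\top O_{bb})^{1/2}\big)_{ii}\le2-2(O_{bb}^\top O_{bb})_{ii}=2\sum_{a\notin b}O_{ai}^2.$$

For a diagonal sign matrix $S$, the pair $(OS,QS)$ has the same law as $(O,Q)$. Therefore $\mathbb E(O-Q)^\top(O-Q)$ is diagonal. Lemma 2 now gives

$$\mathbb E\|(O-Q)H^{1/2}\|_{\rm F}^2\le C\big(\Lambda^{-1/2}+K\sqrt{\log n}\,\Lambda^{-1/4}\big)h. \tag{10}$$

**Step 2: Whitening.** Given the first batch, $OX$ has covariance $\Sigma=O\Gamma O^\top$. Let $T$ be its lower Cholesky factor. Then $O_1=T^{-1}OL=T^{-1}\Sigma^{1/2}O$ is orthogonal. We show that it is close to $O$.

Put $\alpha=\|\widehat\Gamma-\Gamma\|$. Weyl's inequality gives $\|\Sigma-\Gamma\|\le2\alpha$. Along the segment from $\Gamma$ to $\Sigma$, all eigenvalues lie in $[1/K,1]$, and the Cholesky factor $T_s$ satisfies

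$$T_s^{-1}\dot T_s+(T_s^{-1}\dot T_s)^\top=T_s^{-1}(\Sigma-\Gamma)T_s^{-\top}.$$

Since $T_s^{-1}\dot T_s$ is lower triangular, (P4) gives $\|T-L\|\le CK\alpha\log n$. Also $\|\Sigma^{1/2}-L\|\le\sqrt K\alpha$. By (P3),

$$\mathbb E\|O_1-O\|\le CK^{3/2}\log n\,\sqrt{n/J}, \tag{11}$$

which is negligible.

Let $\widehat T$ be the Cholesky factor of the sample covariance of the vectors $Ox_j$ from the second batch. Then $\widehat T=TB$, with $B$ as in Lemma 3 and independent of the first batch. The learner encodes an input by

$$\hat z(x)=D_0\widehat T^{-1}Ox,\qquad\text{so that}\qquad\hat z(X)=D_0B^{-1}O_1Z.$$

Let $\zeta'$ be the vector supplied by Lemma 3 for $\zeta=O_1Z$.

**Step 3: A short list of candidates.** Choose the best adapted $V$ with $\dim V\le k$ for our bands, and let $g=\Pi_Vf$. In each band, take a $\Lambda^{-1}$-net, in operator norm, of the isometries from $V_b$ into $S_b$. Extend each element to an orthogonal map of $S_b$. By the volumetric bound, the resulting set $\mathcal Q$ of block matrices satisfies

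$$\log|\mathcal Q|\le3kw\log(3\Lambda).$$

The candidates are the functions $x\mapsto g(\widetilde Q^\top\hat z(x))$ for $\widetilde Q\in\mathcal Q$.

Pick $\widetilde Q$ within $\Lambda^{-1}$ of $Q$ on $V$. Matching principal vectors on the complements gives a block orthogonal $Q'$ that equals $\widetilde Q$ on $V$ and satisfies $\|Q'-Q\|\le2/\Lambda$. Since $g$ is $\mathcal G_V$-invariant, $g\circ\widetilde Q^\top=g\circ Q'^\top$. With $Z''=Q'^\top\zeta'$, we have

$$|g(\widetilde Q^\top\hat z(X))-f(Z)|\le K|\hat z(X)-\zeta'|+|g(Z'')-f(Z'')|+|f(Z'')-f(Z)|.$$

The first term has negligible mean square by Lemma 3. Given the first batch, $Z''$ is standard Gaussian, so the second has mean square $\|f-g\|^2$.

For the third term, $(Z,Z'')$ is conditionally jointly Gaussian with cross-covariance $Q'^\top\mathbb E[\zeta'\zeta^\top]O_1$. Lemmas 1 and 3, together with (10) and (11), bound its mean square by a negligible multiple of $m$. The expected risk $\mathcal R_*$ of this candidate thus exceeds $\|f-g\|^2$ by at most a negligible multiple of $m$.

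**Step 4: Selection.** The learner returns the candidate with the least squared error on the third batch. Condition on the first two batches. For a candidate $\varphi$ with conditional risk $\mathcal R_\varphi$, let

$$r_\varphi=\Big(\sum_j|y_j-\varphi(x_j)|^2\Big)^{1/2}.$$

Then $\mathbb Er_\varphi^2=J(\mathcal R_\varphi+m)$. As a function of the underlying standard Gaussian variables, $r_\varphi$ is $\ell$-Lipschitz with $\ell=1+K+K\|B^{-1}\|$. Its mean is therefore within $\ell$ of its root mean square.

Moreover, $\mathbb E\|B^{-1}\|^2\le C$ for $J\ge4n$, by the tail bound for Gaussian pseudoinverses in [19]. Applying (P1) and then Minkowski's inequality, the selected candidate satisfies

$$\sqrt{\mathcal R+m}\le\sqrt{\mathcal R_*+m}+CK\sqrt{(1+\log|\mathcal Q|)/J}.$$

The last term is a negligible multiple of $\sqrt m$. For large $C_0$, we obtain $\mathcal R\le\|f-g\|^2+\varepsilon m\le\mathcal R_{\rm band}(w,k)+\varepsilon m$.

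The learner uses its inputs only through the scores $Ox$, whose law is unchanged when all inputs are rotated. On the null set of datasets where the construction is undefined, let it return zero. It is then equivariant. ∎

## 5 Application to Local Forward Processes

**Motivation and Overview.** A fixed number of steps of an explicit finite difference scheme updates each grid value from a bounded neighborhood. Sensors then average the resulting field. We show that band encoders with few features capture almost none of the nonlinearity of such a process.

**Definition 5 (Local Problem).** Model (1), with $m\le n$, is *$K$-local* if $F=R\Phi$ and the following conditions hold.

- The eigenvalues of $\Gamma$ lie in $[1/K,1]$, and all entries of its eigenbasis have squares at most $K/n$.
- Each component $\Phi_i$ of $\Phi:\mathbb R^n\to\mathbb R^n$ is $K$-Lipschitz and depends on at most $K$ coordinates. Each coordinate affects at most $K$ components.
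- The sensor matrix $R\in\mathbb R^{m\times n}$ has $\|R\|\le1$, and its columns satisfy $|r_i|^2\le Km/n$.

The eigenbasis condition holds for every stationary field on a periodic grid, using the real Fourier basis.

**Theorem 3 (The Three-Halves Law).** *Fix $K\ge2$ and $0<\varepsilon<1$. There are $c>0$ and $n_0$, depending only on $K$ and $\varepsilon$, such that every $K$-local problem with $n\ge n_0$ has the following properties.*

*(a) If $J\le c\,n^{3/2}/\sqrt m$, then every equivariant learner satisfies*

$$\mathcal R\ge\mathcal R_{\rm lin}-\varepsilon m-4K^8.$$

*(b) If $\Gamma$ is $(K\log n)$-regular and $J\ge(\log n)^C\,n^{3/2}/\sqrt m$, then some equivariant learner satisfies $\mathcal R\le\varepsilon m$.*

The constant $4K^8$ accounts for what the band energies predict. Per sensor, it vanishes as $m$ grows.

*Proof.* For (b), note that $f$ is $K^{3/2}$-Lipschitz. Apply Theorem 2(b) with regularity constant $K\log n$, $k=n$ and $w=\min\{n,\lceil\Lambda\sqrt{nm}\rceil\}$. For this $k$ the benchmark is zero.

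For (a), write $C_K$ for constants depending only on $K$. We have $h\le K^3m$ and $\mathcal I\le K^3m/2$. Choose $\delta$ with $15\delta^{1/6}K^3=\varepsilon/2$. For a small $\theta\in(0,1)$, set

$$\eta=\delta\sqrt{m/n},\qquad w_0=\theta n\eta,\qquad c=\delta^2\theta^2.$$

**Step 1: The bands.** Group the eigenvalues into at most $C_K/\eta$ bands of width at most $\eta$. Split every band of size below $w_0$ into singletons. This creates at most $C_K\theta n$ singletons, each of width zero. The other bands satisfy $J\eta^2\le\delta w_0$, so (2) holds.

By (3), the subspace $V$ from Theorem 1 has at most $K^3\theta n$ dimensions in the large bands. Enlarge it to contain every singleton, and every band of which it already contains more than half. This only decreases $\|f-\Pi_Vf\|$. We now have $\dim V\le C_K\theta n$, and every nonzero complement $S_b\ominus V_b$ has dimension $w_b'\ge w_b/2\ge w_0/2$.

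Since $\Pi_V$ preserves Hermite degree,

$$\mathcal R\ge\mathcal R_{\rm lin}-\|\Pi_VN\|^2-\varepsilon m/2. \tag{12}$$

**Step 2: Consequences of locality.** Write $N=\sum_ir_iN_i$, where $N_i$ is the nonlinear part of $\Phi_i(Lz)$. Then $\|N_i\|\le K$. Let $D_i$ project onto the coordinates used by $\Phi_i$, and let $P^{(i)}$ project onto the range of $LD_i$. The function $N_i$ depends only on $P^{(i)}z$.

Since $\Gamma\succeq I/K$, we have $P^{(i)}\preceq KLD_iL$, and so $\sum_iP^{(i)}\preceq K^2I$. For every matrix $A$ and every band, it follows that

$$\sum_{i,j}\|P^{(j)}AP^{(i)}\|_{\rm F}^2\le K^4\|A\|_{\rm F}^2,\qquad\operatorname{tr}(P^{(i)}P_b)\le K^3w_b/n. \tag{13}$$

The second inequality uses the eigenbasis condition. We also have $|\langle r_i,r_j\rangle|\le Km/n$.

**Step 3: Degrees three and higher.** Let $W=P_V+W_\perp$ be Haar distributed on $\mathcal G_V$, and put $\mu=\max_{i,j}\|P^{(j)}W_\perp P^{(i)}\|$. Then

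$$\|P^{(j)}WP^{(i)}\|^3\le4\|P^{(j)}P_VP^{(i)}\|_{\rm F}^2+4\mu\|P^{(j)}W_\perp P^{(i)}\|_{\rm F}^2.$$

By (P5) and (13),

$$\|\Pi_VN^{\ge3}\|^2=\mathbb E\langle N^{\ge3},N^{\ge3}\circ W\rangle\le C_K\frac mn\big(\dim V+n\,\mathbb E\mu\big).$$

For unit vectors $u,v$, the variable $u^\top W_\perp v$ is a weighted sum of independent coordinates of uniform points on spheres. The squared weights sum to at most one, so this variable is subgaussian with variance proxy $C/w_0$. Each $P^{(i)}$ has rank at most $K$. A union bound gives $\mathbb E\mu\le C_K\sqrt{\log n/w_0}$.

**Step 4: Degree two.** The quadratic part of $N_i$ is $z^\top A_iz-\operatorname{tr}A_i$, with $A_i=P^{(i)}A_iP^{(i)}$ symmetric and $\|A_i\|_{\rm F}\le K$. Let $P_b'$ project onto $S_b\ominus V_b$. Averaging over $\mathcal G_V$ replaces $A_i$ by

$$P_VA_iP_V+\sum_{b:\,w_b'>0}\frac{\operatorname{tr}(A_iP_b')}{w_b'}P_b',$$

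whose terms are mutually orthogonal.

We have $|\operatorname{tr}(P_VA_iP_VA_j)|\le K^2\|P^{(j)}P_VP^{(i)}\|^2$. By (13), the first term contributes at most $C_K(m/n)\dim V$ to $\|\Pi_VN\|^2$.

For the other terms, let $v_b\in\mathbb R^n$ have entries $\operatorname{tr}(A_iP_b')$. By (13), these entries are at most $K^4w_b/n$ in absolute value. The contribution is

$$2\sum_b\frac{|Rv_b|^2}{w_b'}\le4K^8\sum_b\frac{w_b}n\le4K^8.$$

Altogether,

$$\|\Pi_VN\|^2\le C_K\big(\theta+\sqrt{\log n/w_0}\big)m+4K^8.$$

Since $w_0\ge\theta\delta\sqrt n$, taking $\theta$ small and then $n_0$ large makes the first term at most $\varepsilon m/2$. Substituting in (12) proves (a). ∎

**A Two-Dimensional Field, a Special Case.** On a periodic $\sqrt n\times\sqrt n$ grid, let $\Gamma$ have symbol $(4+\cos\omega_1+\cos\omega_2)/6$. For uniform $\omega$, the symbol has a density on $[1/3,1]$ that is bounded below and has one logarithmic singularity. The ordered eigenvalues lie within $C/\sqrt n$ of its quantiles. Hence $\Gamma$ is $(C\log n)$-regular.

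Let $\Phi_i(x)=\max\{x_i,0\}$, and let $R$ sum over $m$ equal disjoint cells with weights $\sqrt{m/n}$. The nonlinear parts are the centered variables $|X_i|/2$, which are nonnegatively correlated. Thus $\mathcal R_{\rm lin}\ge m\operatorname{Var}(|X_1|)/4$.

As $m\to\infty$, the best equivariant learner therefore retains all but a vanishing fraction of the baseline's error when $J=o(n^{3/2}/\sqrt m)$. A polylogarithmic factor above the threshold, it retains a vanishing fraction.

**Remark 1 (Attaining the Baseline).** Insert the empirical mean and cross-covariance, together with the known $\Gamma$, into the closed-form baseline. The added risk is at most $C_Knm/J$, because $\mathbb E|Y-\mathbb EY|^4\le C_Km^2$ and $\mathbb E|Z|^4\le3n^2$. For $m\to\infty$, in the whole window

$$n\ll J\ll n^{3/2}/\sqrt m,$$

this estimator is within $o(m)$ of beating or matching every equivariant network trained on the same data.

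Table 1 collects the resulting scales. For white noise, the proof of Theorem 3(a) applies with a single band of width zero. The last row follows directly from (2).

**Table 1: Scales up to constants and logarithmic factors.**

| Prior | Cost of one feature | Features from $J$ samples | Baseline unbeaten on local problems until | Bounds proved |
|---|---|---|---|---|
| White noise | $n$ | $mJ/n$ | $n^2/m$ | Lower |
| Regular spectrum | $n^2/J$ | $mJ^2/n^2$ | $n^{3/2}/\sqrt m$ | Lower and upper |
| $\lambda_i=i^{-a}$ | $i^2/J$ near mode $i$, for $\sqrt J\ll i\ll J$ | Given by (3) | Not addressed | Lower |

## 6 Discussion and Conclusions

For a broad class of nonlinear forward problems, the strength of the linear baseline is a statistical necessity. Before the sample size reaches order $n^{3/2}/\sqrt m$, no choice of depth, width, activation or training time lets an equivariant network gain substantially on it. More generally, under a regular correlated prior, such learners can extract the band energies and about $mJ^2/n^2$ band-limited linear features, and no more. Doing better requires a method that uses the grid, such as a convolutional architecture.

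The results have three limitations. First, coordinatewise optimizers such as Adam, applied to raw grid values, are not rotation equivariant. The shallow water experiment in [1] uses Adam and non-Gaussian inputs, so it motivates our theorems but is not an instance of them. Second, the learner in Theorem 2(b) searches an exponentially long list built from the target. It shows that equivariance alone implies no stronger lower bound, and gradient descent itself may need more data. Third, the converse loses polylogarithmic factors and requires a regular spectrum.

Natural next steps are a converse to Theorem 1 for every covariance and a theory for non-Gaussian inputs. The latter would cover general nonlinear inverse problems, where higher moments of the observations can also reveal the grid.
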